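# A short proof of the contamination bias formulas for egocentric-network randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egocentric-network randomized trials (ENRTs) randomize a treatment among index participants, called egos, and also follow the contacts they recruit, called alters. Unrecorded ties between ego-networks can bias the usual Horvitz–Thompson estimators. Weinstein and Nevo (2026a) found the exact bias for the indirect and direct effects and used it to construct unbiased corrected estimators. We prove these results, under the same assumptions, from a single identity. We subtract from each outcome the value it would take if the unit's ego were treated. This preserves the expectation of the estimator, and the remainder is nonzero only where the Horvitz–Thompson weight is constant. The weight then factors out, and both bias formulas follow without computing any conditional probability. For the indirect effect the argument does not use independence of the assignments, so it also covers completely randomized designs.

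## 1 Introduction

A treatment given to one person often affects others. Estimating causal effects under such interference usually requires knowing who can affect whom (Hudgens and Halloran, 2008; Aronow and Samii, 2017), and this information is hard to collect for a whole population.

An *egocentric-network randomized trial* (ENRT) collects only part of it. Investigators enroll egos, ask them to bring in some of their contacts as alters, and randomize the egos (Latkin et al., 2009; Buchanan et al., 2018). The recorded network is a union of disjoint stars. In reality, an alter may know several egos, and egos may know one another. A unit recorded as unexposed may then have a treated neighbor, which is called *contamination*.

Weinstein and Nevo (2026a) determined what contamination does to the Horvitz–Thompson (HT) estimators. Their Proposition 1 gives the exact bias of the indirect and direct effect estimators. Their Propositions 2 and 3 show that reweighted versions are unbiased. These three results are the basis of their sensitivity analysis. Their proof treats the two arms of each estimator separately, splits each arm according to the true exposure, and finds the alters' misclassification probabilities by Bayes' rule.

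The shortest other proof we know adapts an argument of Sävje et al. (2021) and Hu et al. (2022, proof of Theorem 2). One first shows that, under Bernoulli randomization, an HT contrast is unbiased for the effect of switching one treatment while holding the rest fixed. For an ego this gives the result at once. For an alter, one then introduces the event that none of its *other* neighbors is treated and evaluates the switching effect on and off that event. A second use of independence converts the probability of that event into the exposure probability.

In this paper we obtain both formulas from one equation. Let $Y_i$ be the outcome of a recruited unit, $W_i$ its HT weight, and $p_z$ the treatment probability. Let $U_i$ be the outcome that the unit would have if its ego were treated, where an ego counts as its own ego. Then

$$
\mathbb E[W_iY_i]=\mathbb E[W_i(Y_i-U_i)]=\frac{\mathbb E[U_i-Y_i]}{1-p_z}. \tag{1}
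$$

The first equality holds because $W_i$ has mean zero and is independent of $U_i$. The second holds because $Y_i=U_i$ unless the ego is untreated, in which case $W_i=-1/(1-p_z)$. The right-hand side involves only the unweighted mean outcome, so the exposure probability appears in it directly.

Compared with the original proof, this removes the separate analysis of the arms and all conditional probabilities. Compared with the switching argument, it removes, for alters, the auxiliary event and both uses of independence. Indeed, our proof for alters remains valid in designs where the switching identity is false (Section 3.3). For egos, (1) is a rearrangement of the standard argument. The gain there is only that no second argument is needed.

Three lines of earlier work bear on the proof. The first concerns misspecified interference. Weinstein and Nevo (2026b) express the bias of a general HT estimator through misclassification probabilities, and Chao et al. (2025) correct for misclassified membership in ENRTs. Karwa and Airoldi (2018) and Karwa et al. (2026) analyze the bias of classical direct effect estimators, including the part due to treatment–exposure interaction. The second concerns noncompliance. The attenuation of an alter's effect is analogous to that of an intention-to-treat effect under one-sided noncompliance, and the correction is analogous to dividing by a compliance rate (Bloom, 1984; Angrist et al., 1996). The third concerns mean-zero weights. Subtracting a baseline from a quantity multiplied by such a weight is a familiar device (e.g., Williams, 1992). Our contribution is the proof obtained by choosing the baseline $U_i$. Propositions 1–3 and Corollary 1 are due to Weinstein and Nevo (2026a), and we keep their numbering.

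Section 2 describes the design and states the bias formulas. Section 3 treats the corrected estimators and two extensions, and Section 4 discusses the scope of the argument. The proofs are in the Appendix and rely on no outside result.

## 2 Egocentric-network randomized trials

### 2.1 Setup and recruitment

A finite population is connected by a network with symmetric binary adjacency matrix $\boldsymbol A$, where $A_{ii}=0$. The sample $\mathcal R$ consists of two disjoint sets: the egos $\mathcal R_e$, of size $n_e\ge1$, and the alters $\mathcal R_a$, of size $n_a\ge 1$. Each alter $i$ is recruited by exactly one ego $e(i)$, who is its neighbor:

$$
A_{i,e(i)}=1,\qquad i\in\mathcal R_a .
$$

Only these recruitment edges are observed. The other edges, and the way the sample was selected, are unrestricted. For an ego $i$ we set $e(i)=i$.

### 2.2 Design, potential outcomes, and estimands

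The sample, the network, and the potential outcomes are fixed. Probabilities and expectations refer to the treatment vector $\boldsymbol Z$.

**Assumption 1** (Bernoulli design). The treatments $Z_j$, $j\in\mathcal R_e$, are independent Bernoulli variables with a common mean $p_z\in(0,1)$. Every other unit has $Z_j=0$.

**Assumption 2** (Exposure mapping). The potential outcome of unit $i$ depends on the assignment only through its treatment $Z_i$ and its exposure

$$
F_i=\mathbb I\Big\{\sum_{j\ne i}Z_jA_{ij}>0\Big\}.
$$

We therefore write the potential outcomes as real numbers $Y_i(z,f)$, with $z,f\in\{0,1\}$. If a pair $(z,f)$ cannot occur for unit $i$, the results hold whatever value is attached to it.

**Assumption 3** (Consistency). Each recruited unit has observed outcome $Y_i=Y_i(Z_i,F_i)$.

The unit-level effects for alters and egos are, respectively,

$$
\tau_i=Y_i(0,1)-Y_i(0,0),\qquad \Delta_i(f)=Y_i(1,f)-Y_i(0,f).
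$$

The estimands are the indirect effect on the alters and the direct effect on the egos in the absence of exposure:

$$
IE=\frac1{n_a}\sum_{i\in\mathcal R_a}\tau_i,\qquad DE=\frac1{n_e}\sum_{i\in\mathcal R_e}\Delta_i(0).
$$

### 2.3 The naive estimators and their bias

In the observed network, the exposure of alter $i$ is $Z_{e(i)}$. The HT estimator of $IE$ contrasts alters by this observed exposure, and that of $DE$ contrasts egos by their own treatment. Both therefore use the weight

$$
W_i=\frac{Z_{e(i)}}{p_z}-\frac{1-Z_{e(i)}}{1-p_z},\qquad i\in\mathcal R,
$$

which has mean zero. The estimators are

$$
\widehat{IE}=\frac1{n_a}\sum_{i\in\mathcal R_a}W_iY_i,\qquad \widehat{DE}=\frac1{n_e}\sum_{i\in\mathcal R_e}W_iY_i .
$$

Denote the true exposure probability $\Pr(F_i=1)$ by $\pi_i^a$ when $i$ is an alter and by $\pi_i^e$ when $i$ is an ego.

**Proposition 1.** *Under Assumptions 1–3,*

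$$
\begin{aligned}
\mathbb E\big[\widehat{IE}\big]&=IE+\frac1{n_a}\sum_{i\in\mathcal R_a}\frac{p_z-\pi_i^a}{1-p_z}\,\tau_i,\\
\mathbb E\big[\widehat{DE}\big]&=DE+\frac1{n_e}\sum_{i\in\mathcal R_e}\pi_i^e\,\big[\Delta_i(1)-\Delta_i(0)\big].
\end{aligned}
$$

Since $\pi_i^a\ge p_z$, contamination shrinks the contribution of each alter toward zero. Among egos, it causes bias only through the interaction between treatment and exposure.

## 3 Correcting for contamination

### 3.1 Indirect effect

The corrected estimator undoes the shrinkage one alter at a time:

$$
\widehat{IE}_{adj}=\frac1{n_a}\sum_{i\in\mathcal R_a}\frac{1-p_z}{1-\pi_i^a}\,W_iY_i .
$$

It is well defined. With positive probability nobody is treated, so $\pi_i^a<1$.

**Proposition 2.** *Under Assumptions 1–3, $\mathbb E\big[\widehat{IE}_{adj}\big]=IE$.*

### 3.2 Direct effect

Let a bar denote an average over the egos, so that $\overline\Delta(0)=DE$. The correction uses a parameter $\kappa$ satisfying

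$$
\overline\Delta(1)=\kappa\,\overline\Delta(0), \tag{2}
$$

and takes the form

$$
\widehat{DE}_{adj}=\frac{\widehat{DE}}{1+\overline\pi^e(\kappa-1)} .
$$

For this estimator to be defined, (2) must have a solution and the denominator must be nonzero. We take both as understood.

For vectors indexed by the egos, let $S_{\boldsymbol a,\boldsymbol b}=n_e^{-1}\sum_i a_ib_i-\overline a\,\overline b$ be the empirical covariance.

**Assumption 4.** $S_{\boldsymbol\pi^e,\boldsymbol\Delta(1)}=S_{\boldsymbol\pi^e,\boldsymbol\Delta(0)}$.

**Proposition 3.** *Under Assumptions 1–4, $\mathbb E\big[\widehat{DE}_{adj}\big]=DE$.*

Both covariances vanish when $\boldsymbol\pi^e$ is constant, which gives the following special case.

**Corollary 1.** *Under Assumptions 1–3, if all egos have the same exposure probability, then $\mathbb E\big[\widehat{DE}_{adj}\big]=DE$.*

### 3.3 Dependent assignments and uncertain networks

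For an alter, the baseline $U_i$ in (1) is a constant. Only the marginal distribution of its ego's treatment is then needed.

**Corollary 2.** *Suppose Assumptions 2 and 3 hold, only egos can be treated, and each ego is treated with probability $p_z\in(0,1)$. Let the joint distribution of the treatments be otherwise arbitrary. Then the first formula of Proposition 1 holds. If $\pi_i^a<1$ for every alter, then $\mathbb E\big[\widehat{IE}_{adj}\big]=IE$ as well.*

Weinstein and Nevo (2026a) state their results for Bernoulli designs, although their calculation for alters can also be adapted to this setting. The switching identity, in contrast, fails here.

**Example 1.** One of three egos is chosen uniformly at random for treatment. Alter $i$ is recruited by ego 1, is also adjacent to ego 2, and is not adjacent to ego 3. Then $p_z=1/3$ and $\pi_i^a=2/3$. The three assignments give

$$
\mathbb E[W_iY_i]=\tfrac13\Big[3Y_i(0,1)-\tfrac32Y_i(0,1)-\tfrac32Y_i(0,0)\Big]=\tfrac12\tau_i ,
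$$

in agreement with Corollary 2. The expected effect of switching $Z_1$ with the other treatments held fixed is instead $\Pr(Z_2=0)\,\tau_i=\tfrac23\tau_i$.

In their sensitivity analysis, Weinstein and Nevo compute exposure probabilities by averaging over postulated probabilities for the missing edges. The proof covers this reading too.

**Corollary 3.** *Let $\boldsymbol A$ be drawn, independently of $\boldsymbol Z$, from any distribution on networks that contain the recruitment edges. Hold the numbers $Y_i(z,f)$ fixed. Then Propositions 1–3 hold with all expectations and exposure probabilities taken over $(\boldsymbol Z,\boldsymbol A)$.*

Unbiasedness in Corollary 3 holds on average over the networks, and need not hold for each one.

## 4 Discussion

The two bias formulas are evaluations of the same identity. Up to the factor $1/(1-p_z)$, each HT term estimates the gap between the outcome a unit would have with its ego treated and the outcome it actually has. Contamination narrows this gap for an alter, since another ego may already have exposed it.

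The identity also locates the role of each assumption. Independence of the treatments is used only for egos, and it cannot simply be dropped there. Suppose there are two adjacent egos, exactly one of whom is treated by a fair coin, and $Y_i(z,f)=f$. Every direct effect is then zero, yet $\widehat{DE}=-1$. Binary exposure is what makes the baseline constant for alters. If a second treated neighbor had an additional effect, that baseline would be random, and the proof of Corollary 2 would no longer apply.

We have considered only the exact bias and unbiasedness results. The variance estimators, normal approximations, cross-fitted estimators, and three-level exposure model of Weinstein and Nevo (2026a) are outside the scope of this paper.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $U_i=Y_i(0,1)$ for an alter and $U_i=Y_i(1,F_i)$ for an ego. Alters are never treated, so consistency gives

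$$
U_i-Y_i=\begin{cases}(1-F_i)\,\tau_i,& i\in\mathcal R_a,\\ (1-Z_i)\,\Delta_i(F_i),& i\in\mathcal R_e.\end{cases} \tag{A.1}
$$

If $Z_{e(i)}=1$, this difference is zero, because an alter is adjacent to its ego and an ego has $e(i)=i$. If $Z_{e(i)}=0$, then $W_i=-1/(1-p_z)$. Moreover $\mathbb E[W_iU_i]=0$, because $W_i$ is a mean-zero function of $Z_{e(i)}$, while $U_i$ is constant for an alter and depends only on the other treatments for an ego. Hence

$$
\mathbb E[W_iY_i]=\mathbb E[W_i(Y_i-U_i)]=\frac{\mathbb E[U_i-Y_i]}{1-p_z}.
$$

Insert (A.1), noting that $Z_i$ and $F_i$ are independent for an ego:

$$
\mathbb E[W_iY_i]=\begin{cases}\dfrac{1-\pi_i^a}{1-p_z}\,\tau_i=\tau_i+\dfrac{p_z-\pi_i^a}{1-p_z}\,\tau_i,& i\in\mathcal R_a,\\[2ex] \mathbb E[\Delta_i(F_i)]=\Delta_i(0)+\pi_i^e\big[\Delta_i(1)-\Delta_i(0)\big],& i\in\mathcal R_e.\end{cases} \tag{A.2}
$$

Averaging over the alters and over the egos gives the two formulas. ∎

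### A.2 Proof of Proposition 2

By the first line of (A.2), the $i$th summand of $\widehat{IE}_{adj}$ has expectation $\tau_i$. ∎

### A.3 Proof of Proposition 3

Assumption 4 says that $\pi_i^e$ and $\Delta_i(1)-\Delta_i(0)$ have zero empirical covariance. The average of their product is thus the product of their averages. Proposition 1 and (2) give

$$
\mathbb E\big[\widehat{DE}\big]=DE+\overline\pi^e\big[\overline\Delta(1)-\overline\Delta(0)\big]=\big[1+\overline\pi^e(\kappa-1)\big]DE .
$$

Dividing by $1+\overline\pi^e(\kappa-1)$ completes the proof. ∎

### A.4 Proofs of Corollaries 2 and 3

For an alter, the derivation of (A.2) uses only consistency and the facts $Z_i=0$, $F_i\ge Z_{e(i)}$, and $\mathbb E[W_i]=0$. All of these hold under the hypotheses of Corollary 2, which therefore follows as in Sections A.1 and A.2.

They also hold in the setting of Corollary 3, and $\pi_i^a<1$ as before. For an ego, $F_i$ is now a function of $\boldsymbol A$ and the other treatments, so it is still independent of $Z_i$. Sections A.1–A.3 apply without change. ∎
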